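# The Worst-Case Power of the Generalized Similarity U Sample Size Formula, and a Sharp Tail Bound for Gaussian Quadratic Polynomials

Claude

*Autonomous unpublished manuscript*

**Summary.** The generalized similarity U test (GSU) of Wei and Lu comes with a closed-form sample size formula. We determine how much power this formula guarantees and how it can be repaired. The results are asymptotic. They concern the population-centered statistic, require a fourth moment condition, and allow any number of variants and phenotypes. For every target power of at least 50% and every significance level below 0.317, the worst-case power of the formula is exactly $2\Phi(-1)\approx31.7\%$. We restore an omitted variance term and find the smallest multiplier that then guarantees the target at all levels. For positive semidefinite similarities, this multiplier is the usual normal quantile exactly when the target is at least $\Phi(1)\approx84.1\%$. The main tool is a sharp inequality. Among quadratic polynomials in any number of Gaussian variables, the probability of exceeding the mean by $t\ge0$ standard deviations is largest for a polynomial in one variable.

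## 1. Introduction

Sequencing association studies are expensive, and their size is fixed before the data are seen. When many single nucleotide variants (SNVs) are tested jointly with several phenotypes, the alternative is hard to specify in full. A sample size formula that needs only a few summary parameters is therefore useful. Wei and Lu (2015) gave such a formula for GSU and kept it in their later treatment (Wei and Lu, 2018). It rests on the normal limit of the statistic under a fixed alternative. At the sample size it returns, however, the degenerate part of the statistic need not be negligible. The appropriate approximation is then a quadratic polynomial in Gaussian variables (Gregory, 1977; Huang et al., 2023). This polynomial is noncentral, and it can be indefinite because GSU allows general similarities.

Existing tail bounds for such polynomials fall into two groups. Those in the first group are exact but concern central forms. Székely and Bakirov (2003) solved the extremal problem for nonnegative forms with a given mean, following work of Bock et al. (1987). Shen, Panda and Vogelstein (2022) and Hallman (2024) compared central forms with a given variance, sufficiently far in the tail. Those in the second group lose a constant. He et al. (2008) showed that an indefinite central form exceeds its mean with probability at least $3/100$. Laurent and Massart (2000) bounded the lower tail of a nonnegative central form, at $t$ standard deviations, by $e^{-t^2/2}$. A power calculation needs the exact bound at moderate $t$ for noncentral polynomials. To our knowledge, that bound has not been available.

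In this paper we obtain the exact bound for all $t\ge0$ and apply it to GSU. There are three main consequences: 1) every Gaussian quadratic polynomial is at least its mean with probability at least $2\Phi(-1)$, and this is also the worst-case asymptotic power of the existing formula; 2) the lower tail of a convex polynomial is at most the normal tail $\Phi(-t)$ for $t\ge1$, and this range of $t$ is exact; 3) a corrected closed formula reaches the target power asymptotically, with a multiplier that cannot be reduced. The statements about GSU use the moment condition of Section 2.3.

## 2. Power of Generalized Similarity U

### 2.1 The Statistic and the Existing Formula

Let $O_i=(G_i,Y_i)$, $1\le i\le n$, be independent copies of a genotype and phenotype pair. Let $f$ and $h$ be symmetric genetic and phenotype similarities with finite second moments. Put
$$\tilde h(y,y')=h(y,y')-Eh(y,Y_2)-Eh(Y_1,y')+Eh(Y_1,Y_2),$$
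and define $\tilde f$ likewise. The statistic is
$$U=\frac1{n(n-1)}\sum_{i\ne j}u(O_i,O_j),\qquad u(O_i,O_j)=\tilde f(G_i,G_j)\tilde h(Y_i,Y_j).$$

Let $\eta_t$ and $\lambda_s$ be the eigenvalues of $\tilde f$ and $\tilde h$. The test rejects when $nU>q$, where $q$ is the $1-\alpha$ quantile of $\sum_{s,t}\eta_t\lambda_s(\chi^2_{st}-1)$ and the $\chi^2_{st}$ are independent $\chi_1^2$ variables. We call the similarities *positive semidefinite* if all these eigenvalues are nonnegative. This holds for the IBS, weighted IBS and Euclidean distance (ED) similarities of Wei and Lu (2015).

Under the alternative, write $u_1(o)=Eu(o,O_2)$ and
$$\mu=Eu(O_1,O_2),\qquad \zeta_1=Var\{u_1(O_1)\},\qquad \zeta_0=Var\{u(O_1,O_2)\}.$$
We assume that $\mu$, $\zeta_0$ and $q$ are positive. For a target power $\beta\in[1/2,1)$, let $Z_\beta=\Phi^{-1}(\beta)$. The existing formula takes the smallest $n$ with
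$$n\mu-q\ge Z_\beta\sqrt{4n\zeta_1}.\tag{1}$$

### 2.2 Gaussian Quadratic Polynomials

Let $N,N_0,N_1,\dots$ be independent standard normal variables. Up to the sign of $N$, the quadratic polynomials in one variable with mean 0 and variance 1 are
$$X_\kappa=\kappa(N^2-1)+\sqrt{1-2\kappa^2}\,N,\qquad|\kappa|\le2^{-1/2}.$$
Define
$$H(t)=\max_{\kappa}P(X_\kappa>t),\qquad H_-(t)=\max_{\kappa\le0}P(X_\kappa>t).$$
Both functions are continuous and nonincreasing. Our main inequality says that additional variables never give a larger tail. Its proof is in Appendix A.

**Theorem 1.** *Let $Q$ be a polynomial of degree at most two in finitely many jointly Gaussian variables, with $\sigma^2=Var(Q)>0$. For every $t\ge0$,*
$$P(Q-EQ>t\sigma)\le H(t).$$
*If $Q$ is concave, the same holds with $H_-(t)$.*

By definition, both bounds are attained at every $t$. Applying the theorem to $-Q$ gives the lower tail, with $H_-$ available for convex $Q$. The following values are derived in Appendix B.

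**Theorem 2.**

*(a) $H(0)=H_-(0)=1-2\Phi(-1)$.*

*(b) $H_-(t)=\Phi(-t)$ for $t\ge1$, and $H_-(t)>\Phi(-t)$ for $0\le t<1$.*

*(c) $H(1)=\Phi(-1)$.*

*(d) $H(t)=P(\chi_1^2>1+\sqrt2\,t)$ for $t\ge\sqrt2+\sqrt3$.*

For nonnegative central forms, the bound in (a) is contained in Székely and Bakirov (2003). Part (c) implies that every Gaussian quadratic polynomial lies within one standard deviation of its mean at least as often as a normal variable does.

### 2.3 The Worst-Case Power

To pass from polynomials to GSU, set
$$v_n=4n\zeta_1+2\zeta_0,\qquad \Delta=\frac{nE(u_1-\mu)^4+n^{-1}E(u-\mu)^4}{v_n^2}.$$
If $u_1$ and $u$ have bounded kurtosis, then $\Delta=O(1/n)$ in any dimension. In Appendix C we combine Theorem 1 with a standard invariance argument, of the kind used by Huang et al. (2023), to bound the power.

**Theorem 3.** *There is an absolute constant $C$ such that, if $n\ge2$, $Eu^4<\infty$ and $n\mu\ge q$, then*
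$$P(nU>q)\ge1-H\!\left(\frac{n\mu-q}{\sqrt{v_n}}\right)-C\Delta^{1/14}.$$
*For positive semidefinite similarities, $H$ can be replaced by $H_-$.*

We call a sequence of studies *regular* if $\Delta\to0$. The similarities, the distribution of $(G,Y)$ and the dimensions may all change along the sequence. The next two theorems are proved in Appendix D.

**Theorem 4.** *Fix $\beta\in[1/2,1)$ and $0<\alpha<2\Phi(-1)$. Every regular sequence with $n$ given by (1) satisfies*
$$\liminf P(nU>q)\ge2\Phi(-1)\approx0.3173.$$
*There is such a sequence, with a binary phenotype and the IBS similarity on two SNVs, whose power converges to $2\Phi(-1)$. The same is true for weighted IBS.*

Thus raising the target in (1) from 50% to 99% does not change the guarantee.

### 2.4 The Sample Size Calculation

We replace (1) by $n\mu-q\ge c\sqrt{v_n}$, with $c\ge0$. The smallest solution is
$$n=\left\lceil\frac{\mu q+2c^2\zeta_1+c\sqrt{4c^2\zeta_1^2+4\mu q\zeta_1+2\mu^2\zeta_0}}{\mu^2}\right\rceil.\tag{2}$$
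Setting $\zeta_0=0$ and $c=Z_\beta$ recovers the existing formula. Define
$$c_\beta=\min\{t\ge0:H(t)\le1-\beta\},\qquad c_\beta^+=\min\{t\ge0:H_-(t)\le1-\beta\}.$$

**Theorem 5.** *Fix $\beta\in[1/2,1)$ and let $n$ be given by (2).*

*(a) If $c=c_\beta$, every regular sequence has $\liminf P(nU>q)\ge\beta$. For positive semidefinite similarities, $c=c^+_\beta$ suffices.*

*(b) If $c<c_\beta$, then for every sufficiently small $\alpha$ some regular sequence has limiting power below $\beta$. If $c<c_\beta^+$, the sequence can use a binary phenotype with IBS or weighted IBS. If $c<Z_\beta$, such a sequence exists for every $\alpha<1/2$.*

*(c) $c_\beta^+=Z_\beta$ if and only if $\beta\ge\Phi(1)$. For $2/3\le\beta<\Phi(1)$,*
$$Z_\beta<c_\beta^+\le\sqrt{(1+Z_\beta^4)/2}.$$

### 2.5 Computation

The multipliers depend only on $\beta$ and come from a one-dimensional maximization. For positive semidefinite similarities, $c=0.867$ suffices for 80% power, compared with $Z_{0.8}\approx0.842$. At 90% power the normal quantile is the exact multiplier. For general similarities, Theorem 2 gives $c_\beta=1$ at $\beta=\Phi(1)$. It also gives $c_\beta=(\chi^2_{1,\beta}-1)/\sqrt2$ for $\beta\ge0.981$, where $\chi^2_{1,\beta}$ is the $\beta$ quantile of $\chi_1^2$.

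At small levels the eigen-decomposition can be avoided as well. Applying Theorems 1 and 2(d) to partial sums of the null series and taking limits, we obtain
$$q\le\{E\tilde f^2(G_1,G_2)\,E\tilde h^2(Y_1,Y_2)\}^{1/2}(\chi^2_{1,1-\alpha}-1),\qquad \alpha\le0.019.$$
For positive semidefinite similarities this is the comparison of Shen, Panda and Vogelstein (2022). In the stated range it also holds for indefinite ones.

## 3. Least Favorable Designs

### 3.1 Setting

Take $M$ independent SNVs with genotypes in $\{0,1\}$ and carrier frequencies $\pi_m$. Let $x_m=(g_m-\pi_m)/\sqrt{\pi_m(1-\pi_m)}$. For fixed $a_1,\dots,a_M$ and small $\epsilon$, generate a binary phenotype by
$$P(Y=y\mid G)=\tfrac12\Big(1+\epsilon y\sum_ma_mx_m\Big),\qquad y=\pm1.$$
The prevalence is $1/2$ for every $\epsilon$. Take any phenotype similarity with $h(1,1)=h(-1,-1)>h(1,-1)$, for example ED with population quantiles. Then $\tilde h$ is a positive multiple of $yy'$.

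On $\{0,1\}$ we have $2-|g-g'|=2-g-g'+2gg'$. Hence IBS with weights $w_m$ gives
$$u=yy'\sum_m\kappa_mx_mx_m',\qquad\kappa_m\propto w_m\pi_m(1-\pi_m).\tag{3}$$
Consider either $w_m=1$ or $w_m=\{\gamma_m(1-\gamma_m)\}^{-1/2}$, where $\gamma_m=\pi_m/2$ is the minor allele frequency. In both cases $w_m\pi_m(1-\pi_m)$ is continuous and tends to 0 with $\pi_m$. So every positive vector $(\kappa_m)$ occurs, up to a common factor that affects neither the test nor the sample size. Negative $\kappa_m$ are obtained from the general similarity $f=\sum_m\kappa_mx_mx_m'$.

### 3.2 Results

In the first design there are two SNVs, and only the much rarer one is causal. The noncausal SNV supplies almost all the variance of $nU$ but contributes nothing to $\zeta_1$. Formula (1) then places the mean of $nU$ near $q$, while the fluctuation of $nU$ is nearly proportional to $\chi_1^2-1$. The power approaches $P(\chi_1^2>1)=2\Phi(-1)$.

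In the second design there are many SNVs with equal frequencies and effects. The power of (1) then approaches $1/2$, and that of (2) approaches $\Phi(c)$. Both designs are analyzed in Appendix D.

## 4. Discussion

We have identified the exact asymptotic guarantee of the GSU sample size formula and the best multiplier for a variance-corrected version. The normal limit of Wei and Lu (2015) under a fixed alternative is not in question. The loss of power comes from using it when $n\mu$ is comparable with $q$.

The results have limitations. They treat the population-centered statistic, for which formula (1) was derived, and not the effects of sample centering or estimated eigenvalues. Regularity can fail when the sample contains only a few carriers. The constant and exponent in Theorem 3 have not been optimized, so the guarantees for GSU should be read asymptotically. Finally, (2) protects against the worst spectrum. An investigator who can specify all eigenvalues and noncentralities may obtain a smaller $n$ from the limiting law itself.

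Theorem 1 is exact and does not involve GSU. It applies to any statistic whose law is a Gaussian quadratic polynomial, such as a variance component score statistic with normal errors of known variance.

## Appendix A: Proof of Theorem 1

Differentiating a tail probability in an eigenvalue introduces an extra $\chi^2_2$ variable. We borrow this device from Bock et al. (1987) and Székely and Bakirov (2003). Their arguments use unimodality, which can fail for noncentral forms. We instead show that the mixed second variations between distinct eigenvalues vanish, and that the noncentralities supply directions of increase.

We first record a fact about a single noncentral chi-square variable.

**Lemma.** *Let $\psi$ be the density of $\chi^2_k(A)$, with $k>4$ and noncentrality $A\ge0$. Then $\psi''$ and $\psi'''$ have no common zero in $(0,\infty)$.*

*Proof.* With $\nu=k/2-1>1$, we have $\psi(z)\propto z^\nu e^{-z/2}J(z)$, where
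$$J(z)=\sum_{i\ge0}\frac{(Az/4)^i}{i!\,\Gamma(\nu+i+1)}.$$
The function $J$ is entire of order at most $1/2$. Its zeros $z_i$, if any, are negative, because the Bessel function $J_\nu$ has only real zeros. By Hadamard's factorization,
$$\psi'/\psi=\nu/z-1/2+\sum_i(z-z_i)^{-1}.$$
The right side has a negative derivative on $(0,\infty)$, so $\psi'$ and $\psi''$ have no common zero there.

The right side also has a nonzero imaginary part off the real axis. Hence $\tilde J=(\nu-z/2)J+zJ'$ has only real zeros $\tilde z_i$. It is entire of order at most $1/2$, and $\tilde J(0)\ne0$. Since $\psi'\propto z^{\nu-1}e^{-z/2}\tilde J$,
$$(\psi''/\psi')'=-(\nu-1)/z^2-\sum_i(z-\tilde z_i)^{-2}<0$$
at every $z>0$ with $\psi'(z)\ne0$. This excludes $\psi''=\psi'''=0$. ∎

**Step 1: a constrained maximum.** It suffices to treat $t>0$, since the case $t=0$ follows by letting $t\downarrow0$. After a linear change of variables and standardization, the polynomial is
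$$X=\sum_{k=1}^D\{\kappa_k(N_k^2-1)+b_kN_k\},\qquad\sum_k(2\kappa_k^2+b_k^2)=1,$$
with all $\kappa_k\le0$ in the concave case. Fix $D$. These variables have no atoms, so $P(X>t)$ is continuous on a compact set of coefficients. Let $X$ be a maximizer. The maximum is at least $\Phi(-t)>0$, and it is below 1 because $EX=0$. We show that $X$ has the law of some $X_\kappa$ in the same class.

If all $\kappa_k$ vanish, $X$ is normal and we are done. Otherwise let $\kappa_1,\dots,\kappa_d$ be the nonzero ones. Completing squares gives $X=T-ET$ in law, where
$$T=\sum_{k=1}^d\kappa_k(N_k+\sqrt{A_k})^2+\sqrt s\,N_0+\gamma,\qquad A_k\ge0,\quad s\ge0,\quad\gamma=0.$$
Put $\tau=ET+t$, and keep $\tau$ fixed from now on.

We perturb the $\kappa_k$, keeping their signs, and the $A_k\ge0$. If $s>0$ we also perturb $s$ and $\gamma$; if $s=0$ both stay at zero. Call these parameters *free*, except for those $A_k$ that equal zero. Define
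$$F=P(T>\tau),\qquad K=ET+t\sqrt{Var(T)}-\tau.$$
If $K\le0$, then $F$ is at most the probability that $T$ exceeds its mean by $t$ standard deviations. So our point is a local maximum of $F$ subject to $K\le0$.

The gradient of $K$ in the free parameters is nonzero. Indeed,
$$\partial_\gamma K=1,\qquad\partial_{A_k}K=\kappa_k(1+2t\kappa_k),\qquad\partial_{\kappa_k}K=1+A_k+2t\kappa_k(1+2A_k).$$
A zero gradient would force $s=0$, and $A_k=0$ and $\kappa_k=-1/(2t)$ for all $k$. Unit variance would then give $d=2t^2$ and $\tau=0$, so that $F=0$, which is false.

**Step 2: first and second variations.** For imaginary $\theta$, let $\Psi(\theta)=Ee^{\theta T}$ and $\omega_k=2\kappa_k\theta/(1-2\kappa_k\theta)$. Then
$$\log\Psi=\gamma\theta+\tfrac12s\theta^2+\tfrac12\sum_k\{\log(1+\omega_k)+A_k\omega_k\}.$$
Replacing $(\kappa_k,A_k)$ by $(\kappa_k(1+x),\,B/(1+x))$, with $|x|<1$ and $B\ge0$, multiplies $\Psi$ by
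$$\exp\Big\{\tfrac12\sum_{j\ge1}\big(x^j/j+Bx^{j-1}\big)\omega_k^j-\tfrac12A_k\omega_k\Big\}.\tag{A.1}$$

Let $R$ be a real polynomial in the $\omega_k$, and also in $\theta$ if $s>0$, with no constant term. Define
$$\mathcal L[R]=\frac1\pi\int_0^\infty\mathrm{Im}\{e^{-i\xi\tau}R(i\xi)\Psi(i\xi)\}\frac{d\xi}\xi.$$
We have $|\omega_k|\le\min(1,2|\kappa_k\xi|)$ and $|\Psi(i\xi)|=O(\xi^{-1/2})$, with Gaussian decay if $s>0$. So the integral converges absolutely.

By Fourier inversion, $F-1/2$ is the same integral with $R=1$. Also $\kappa_k\partial_{\kappa_k}\omega_k=\omega_k+\omega_k^2$. Differentiating under the integral shows that $F$ is smooth in the parameters, up to the boundary $A_k=0$. A derivative $\partial$ of any positive order satisfies $\partial F=\mathcal L[\partial\Psi/\Psi]$.

There is therefore a multiplier $p\ge0$ with $\nabla F=p\nabla K$ in the free parameters. With primes denoting derivatives in $\theta$, put
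$$\Lambda[R]=\mathcal L[R]-p\{R'(0)+\tfrac t2R''(0)\}.$$
Consider a smooth admissible curve of parameters, indexed by $\varepsilon\ge0$, along which
$$\Psi_\varepsilon/\Psi=1+\varepsilon R_1+\tfrac12\varepsilon^2R_2+\cdots.$$
At $\varepsilon=0$, the mean and variance have first derivatives $\dot m=R_1'(0)$ and $\dot v=R_1''(0)$. Their second derivatives are $R_2'(0)$ and $R_2''(0)-2\dot m^2$. Hence $F-pK$ has first derivative $\Lambda[R_1]$ and second derivative $\Lambda[R_2]+pt(\dot m^2+\dot v^2/4)$.

We claim that
$$\Lambda[R_1]=0\ \text{ and }\ \dot m+\tfrac t2\dot v=0\quad\Longrightarrow\quad\Lambda[R_2]+pt(\dot m^2+\dot v^2/4)\le0.\tag{A.2}$$
Along such a curve $K=O(\varepsilon^2)$. By Step 1, a change of order $\varepsilon^2$ in one free parameter restores $K=0$. The partial derivative of $F-pK$ in that parameter is $O(\varepsilon)$, so this alters $F-pK$ by $O(\varepsilon^3)$. Maximality gives (A.2).

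**Step 3: single coordinates.** The first-order conditions in the free parameters give
$$\Lambda[\omega_k]=0\ \text{ for all }k,\qquad\Lambda[\omega_k^2]=0\ \text{ if }A_k>0,\qquad\Lambda[\theta]=\Lambda[\theta^2]=0\ \text{ if }s>0.\tag{A.3}$$
For an independent $\chi_2^2$ variable,
$$\mathcal L[\omega_k]=P(T+\kappa_k\chi_2^2>\tau)-P(T>\tau).$$
This is nonzero because $0<F<1$. Since $\Lambda[\omega_k]=0$, it follows that $p>0$.

If $A_k=0$, use (A.1) with $x=-\varepsilon$ and $B=\varepsilon$. Then $R_1=0$ and $R_2=-\omega_k^2/2$. Combining (A.2) with (A.3), we get
$$\Lambda[\omega_k^2]\ge0\quad\text{for all }k.\tag{A.4}$$

Each coordinate also admits a perturbation of either sign. We vary $\kappa_k$ if $A_k=0$, and we vary $A_k$ otherwise. This multiplies $\Psi$ by $(1-x\omega_k)^{-1/2}$ or by $e^{x\omega_k/2}$, respectively. Both factors have the form
$$1+\tfrac12x\omega_k+C_kx^2\omega_k^2+O(x^3),\qquad C_k>0.\tag{A.5}$$

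**Step 4: all eigenvalues are equal and $s=0$.** Suppose $\kappa_j\ne\kappa_k$. The identity
$$(\kappa_j-\kappa_k)\omega_j\omega_k=\kappa_k\omega_j-\kappa_j\omega_k$$
and (A.3) give $\Lambda[\omega_j\omega_k]=0$. Apply (A.5) to the two coordinates, with $x=\varepsilon x_j$ and $x=\varepsilon x_k$. Then $\Lambda[R_1]=0$, and $\Lambda[R_2]\ge0$ by (A.4). Moreover,
$$\dot m=\kappa_jx_j+\kappa_kx_k,\qquad\dot v=4(\kappa_j^2x_j+\kappa_k^2x_k).$$
This linear map is invertible. We can therefore arrange $\dot m+t\dot v/2=0$ with $\dot v\ne0$. Since $pt>0$, this contradicts (A.2).

Suppose $s>0$. The identity $\theta\omega_1=\omega_1/(2\kappa_1)-\theta$ gives $\Lambda[\theta\omega_1]=0$. Apply (A.5) to the first coordinate with $x=\varepsilon$, and move $\gamma$ linearly so that $\dot m+t\dot v/2=0$. Again $\Lambda[R_1]=0$, $\Lambda[R_2]\ge0$ and $\dot v\ne0$, contradicting (A.2).

Hence $T$ has the law of $\kappa\chi_d^2(A)$, where $A=\sum_kA_k$ and $2\kappa^2(d+2A)=1$. Write $\omega$ for the common value of the $\omega_k$.

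**Step 5: $d=1$.** Suppose $d\ge2$. We first show that
$$\Lambda[\omega]=\Lambda[\omega^2]=\Lambda[\omega^3]=0.\tag{A.6}$$
The first equality is in (A.3), and so is the second if $A>0$. If $A=0$, use (A.1) on two coordinates with $x=\pm\varepsilon$ and $B=0$. Then $R_1=0$ and $R_2=\omega^2$, so (A.2) and (A.4) give $\Lambda[\omega^2]=0$.

For the third equality, put all the noncentrality on the first coordinate, which does not change the law. Apply (A.1) with $(x_1,B)$ to the first coordinate and with $(x_2,0)$ to the second. This multiplies $\Psi$ by $\exp(\frac12\sum_je_j\omega^j)$, where
$$e_1=x_1+x_2+B-A,\qquad e_j=(x_1^j+x_2^j)/j+Bx_1^{j-1}\quad(j\ge2).$$
The mean and variance are unchanged if $e_1=e_2=0$. We can achieve this with $e_3$ of either sign:

- If $A>0$, take $x_2=\pm\varepsilon$. The implicit function theorem gives a solution with $x_1=O(\varepsilon^2)$ and $B>0$. Then $e_3=\pm\varepsilon^3/3+O(\varepsilon^4)$.
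- If $A=0$, take $x_1=-\varepsilon$, $x_2=-(1\pm\sqrt2)\varepsilon$ and $B=(2\pm\sqrt2)\varepsilon$. Then $e_3=-\frac23(1\pm\sqrt2)\varepsilon^3$.

In both cases $\sum_{j\ge4}|e_j|=O(\varepsilon^4)$, so $F$ changes by $\frac12e_3\mathcal L[\omega^3]+O(\varepsilon^4)$. Maximality forces $\mathcal L[\omega^3]=0$. Since $\omega^3=O(\theta^3)$, this proves (A.6).

Let $\psi_j$ be the density of $\chi^2_{d+2j}(A)$. The Poisson mixture representation gives the standard identities
$$2\psi_j'=\psi_{j-1}-\psi_j,\qquad z\psi_0(z)=d\psi_1(z)+A\psi_2(z).\tag{A.7}$$
Put $z=\tau/\kappa$, which is positive because $0<F<1$, and put $\rho=2t\kappa$. Integrating the first identity gives
$$\mathcal L[\omega(1+\omega)^{j-1}]=2\,\mathrm{sign}(\kappa)\psi_j(z).$$
Also $\omega(1+\omega)^{j-1}=2\kappa\theta+4j\kappa^2\theta^2+O(\theta^3)$. So (A.6) yields
$$\psi_j(z)=|\kappa|p(1+j\rho),\qquad j=1,2,3.$$

By unit variance, $z=d+A+t/\kappa=d(1+\rho)+A(1+2\rho)$. The second identity in (A.7) now gives $\psi_0(z)=|\kappa|p$. Thus $\psi_0(z),\dots,\psi_3(z)$ form an arithmetic progression. By the first identity, $\psi_3''(z)=\psi_3'''(z)=0$, which contradicts the Lemma. Hence $d=1$. ∎

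## Appendix B: Proof of Theorem 2

For $\kappa\ne0$, $X_\kappa$ has the law of $\mathrm{sign}(\kappa)\{(N-a)^2-1-a^2\}/\sigma$, where $a\ge0$ and $\sigma=\sqrt{2+4a^2}$. The case $\kappa=0$ is the limit $a\to\infty$.

**Negative $\kappa$.** Here $P(X_\kappa>t)=\Phi(a+r)-\Phi(a-r)$, where $r^2=1+a^2-t\sigma$. The probability is zero if this expression for $r^2$ is not positive.

Let $t\ge1$. If $a\le t$, then $(1+a^2)^2\le\max(1,a^2)\sigma^2\le t^2\sigma^2$, so the probability is zero. If $a>t$, then $r^2<(a-t)^2$, so the interval $(a-r,a+r)$ lies in $(t,\infty)$. Thus $H_-(t)=\Phi(-t)$.

Let $0\le t<1$ and $a\to\infty$. Then $a-r=t-(1-t^2)/(2a)+O(a^{-2})$, while $1-\Phi(a+r)$ is exponentially small. So the probability exceeds $\Phi(-t)$ for large $a$. This proves (b).

**Positive $\kappa$.** Now $P(X_\kappa>t)=1-I(a)$, where $I(a)=\Phi(a+r)-\Phi(a-r)$ and $r^2=1+a^2+t\sigma$. Put
$$\rho=2t/\sigma\in[0,\sqrt2\,t],\qquad x=ar,\qquad W=x\coth x,\qquad R=\frac{r^2}{1+\rho}=1+\frac{a^2(1+2\rho)}{1+\rho}.$$
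Then $x^2=a^2(1+\rho)R$, $a^2\rho^2=t^2-\rho^2/2$ and $dr/da=x/R$. For $a>0$, the derivative $I'(a)$ has the sign of $dr/da-\tanh x$, which is the sign of $W-R$.

We use the elementary bounds
$$W^2-1\le x^2\le(W-1)(W+2).\tag{B.1}$$
The first follows from $W^2=x^2+x^2/\sinh^2x$. The second is equivalent to $x^2+\frac x2\sinh2x-\cosh2x+1\ge0$, and the power series on the left has nonnegative coefficients.

If $t=0$, then $R^2-x^2=1+a^2\ge1$, so $W\le R$. Hence $I$ decreases from $1-2\Phi(-1)$ to $1/2$. At $t=0$ the tail is $I(a)$ for negative $\kappa$ and $1-I(a)$ for positive $\kappa$. This proves (a).

If $t=1$, substitution gives
$$R^2-x^2-1=\frac{(2-\rho^2)(2+3\rho)}{4\rho(1+\rho)^2}\ge0.$$
So $W\le R$, and $1-I(a)$ increases to $\Phi(-1)$. Together with (b), this proves (c).

For general $t$,
$$x^2-(R-1)(R+2)=\frac{a^2}{(1+\rho)^2}\Big\{t^2(1+2\rho)+\frac{\rho^2}2-2(1+\rho)(1+2\rho)\Big\}.$$
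The expression in braces is concave in $\rho$. It equals $t^2-2$ at $\rho=0$, and $(1+\rho)(\rho^2-4\rho-2)$ at $\rho=\sqrt2\,t$. Both values are nonnegative if $t\ge\sqrt2+\sqrt3$. Then (B.1) gives $R\le W$, so $1-I(a)$ is largest at $a=0$. This value is at least the limit $\Phi(-t)=H_-(t)$, which proves (d). ∎

## Appendix C: Proof of Theorem 3

Below, $C$ denotes absolute constants. We may assume $\Delta\le1$. By the Jensen and Cauchy–Schwarz inequalities,
$$\Delta\ge\frac{n^2\zeta_1^2+\zeta_0^2}{nv_n^2}\ge\frac1{20n}.$$
Fix $t\ge0$ and $0<\delta\le1$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-t]$, vanishes on $[-t+\delta,\infty)$, and has $|\chi^{(j)}|\le C\delta^{-j}$ for $j\le3$. We show that
$$E\chi\{(nU-n\mu)/\sqrt{v_n}\}\le H(t)+C\sqrt\delta+C\delta^{-3}\sqrt\Delta.\tag{C.1}$$
The theorem follows on taking $t=(n\mu-q)/\sqrt{v_n}$ and $\delta=\Delta^{1/7}$.

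**Reduction to finite rank.** For suitable increasing finite $\sigma$-fields $\mathcal F_k$, the kernels $E(u\mid\mathcal F_k\otimes\mathcal F_k)$ converge to $u$ in $L^4$. It suffices to prove (C.1) for these kernels. Let $\xi_i$ be the vector of values at $O_i$ of an orthonormal basis of the centered $\mathcal F_k$-measurable functions. The Hoeffding decomposition reads
$$nU-n\mu=2\sum_ib^T\xi_i+\frac1{n-1}\sum_{i\ne j}\xi_i^TD\xi_j,$$
where $D$ is symmetric, $|b|^2=\zeta_1$ and $\mathrm{tr}D^2=\zeta_0-2\zeta_1$.

For positive semidefinite similarities, $D$ is positive semidefinite. To see this, truncate the spectral expansions of $\tilde f$ and $\tilde h$. Their product is a positive semidefinite kernel that converges to $u$ in $L^1$. So $E\{u(O_1,O_2)e(O_1)e(O_2)\}\ge0$ for every bounded function $e$.

**Gaussian replacement.** Replace the $\xi_i$ one at a time by independent standard normal vectors. At step $i$, the part of the statistic that involves the $i$th vector is
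$$I_i=2b^T\xi_i+\frac2{n-1}\sum_{j\ne i}\xi_i^TD\xi_j,\qquad EI_i^2\le Cv_n/n.$$
Replacing a vector by a normal one multiplies the fourth moment of a linear form in that vector by at most 3. Given $\xi_i$, the terms of the sum are independent and centered. Hence, both before and after the replacement,
$$EI_i^4\le C\{E(u_1-\mu)^4+n^{-2}E(u-\mu)^4\}=Cv_n^2\Delta/n.$$
By the Cauchy–Schwarz inequality, $E|I_i|^3\le Cv_n^{3/2}\sqrt\Delta/n$. Given the other vectors, the first two moments of $I_i$ are unchanged by the replacement. Taylor's formula therefore bounds the total change in the left side of (C.1) by $C\delta^{-3}\sqrt\Delta$.

**The Gaussian statistic.** Make an orthogonal change of the $n$ normal vectors, with first new vector $\xi_1'=n^{-1/2}\sum_i\xi_i$. The statistic becomes $Q-S$, where
$$Q=2\sqrt n\,b^T\xi_1'+\xi_1'^TD\xi_1'-\mathrm{tr}D,\qquad S=\frac1{n-1}\sum_{i\ge2}(\xi_i'^TD\xi_i'-\mathrm{tr}D).$$
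The variable $S$ is centered and independent of $Q$, with variance at most $v_n/(n-1)$. Removing it costs at most $C\delta^{-2}/n\le C\delta^{-3}\sqrt\Delta$.

Finally, $EQ=0$ and $Var(Q)=v_n-4\zeta_1\in[v_n/2,v_n]$. Theorem 1 applied to $-Q$ gives $P(Q<-t\sqrt{v_n})\le H(t)$. When $D$ is positive semidefinite, $-Q$ is concave and $H_-$ can be used.

The inequality of Carbery and Wright (2001) states that a nonzero Gaussian polynomial $V$ of degree at most two satisfies $P\{|V|\le\delta(EV^2)^{1/2}\}\le C\sqrt\delta$. Applied to $V=Q+t\sqrt{v_n}$, it shows that $Q/\sqrt{v_n}$ lies in $[-t,-t+\delta]$ with probability at most $C\sqrt\delta$. This proves (C.1). ∎

## Appendix D: Proofs of Theorems 4 and 5

Formula (1) ensures $n\mu\ge q$, so the lower bound in Theorem 4 follows from Theorems 3 and 2(a). Theorem 5(a) follows from Theorem 3 and the definitions of $c_\beta$ and $c_\beta^+$.

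**Limits in the designs of Section 3.** The bounded vector $\xi=(Yx_m)_m$ has $E\xi=\epsilon a$ and $E\xi\xi^T=I$. Put $m_1=\sum\kappa_ma_m^2$ and $m_2=\sum\kappa_m^2a_m^2$. From (3),
$$\mu=\epsilon^2m_1,\qquad\zeta_1=\epsilon^2m_2-\mu^2,\qquad\zeta_0=\sum\kappa_m^2-\mu^2.$$
The critical value $q$ is the $1-\alpha$ quantile of $\sum\kappa_m(N_m^2-1)$.

Let $\epsilon\to0$ with $n\epsilon^2\to1$. Then $\Delta=O(1/n)$. The central limit theorem and the law of large numbers give
$$nU=\frac1{n-1}\sum_m\kappa_m\Big\{\Big(\sum_i\xi_{im}\Big)^2-\sum_i\xi_{im}^2\Big\}\xrightarrow{D}\sum_m\kappa_m\{(N_m+a_m)^2-1\}.\tag{D.1}$$
Suppose $q>0$. The sample sizes (1) and (2) satisfy $n\epsilon^2\to1$ when, respectively,
$$m_1=q+Z_\beta\sqrt{4m_2},\qquad m_1=q+c\Big(4m_2+2\sum\kappa_m^2\Big)^{1/2}.\tag{D.2}$$
Indeed, in the limit each defining inequality says that a convex function of $n\epsilon^2$ is nonnegative. That function is negative at 0 and vanishes at 1, so 1 is its only sign change.

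**Sharpness in Theorem 4.** Take $\kappa=(1,\delta)$ and $a=(0,\sqrt{m/\delta})$, where $m$ solves $m=q+2Z_\beta\sqrt{\delta m}$. As $\delta\to0$, both $q$ and $m$ tend to $\chi^2_{1,1-\alpha}-1$. This limit is positive because $\alpha<2\Phi(-1)$.

The limit in (D.1) equals $N_1^2-1+m+o_P(1)$ as $\delta\to0$. So the limiting power tends to $P(N_1^2>1)=2\Phi(-1)$. Letting $\epsilon\to0$ fast enough relative to $\delta$ gives the required regular sequence.

**Theorem 5(b).** If $c<c_\beta$, then $P(X_\kappa>c)>1-\beta$ for some $\kappa$. By continuity we may take $\kappa\ne0$, and we may take $\kappa<0$ if $c<c_\beta^+$. Write $-X_\kappa$, in law, as the standardized version of $\varsigma(N+a_1)^2$, where $\varsigma=-\mathrm{sign}(\kappa)$.

Use the design with eigenvalues $(\varsigma,\delta)$ and $a=(a_1,\sqrt{m/\delta})$. For all sufficiently small $\alpha$, and then all sufficiently small $\delta$, we have $q>\max(0,\varsigma a_1^2)$. The second equation in (D.2) then has a solution $m>0$, which stays bounded as $\delta\to0$. By (D.1), the limiting power tends to $P(X_\kappa<c)<\beta$ as $\delta\to0$. A small fixed $\delta$ gives the example. When $\varsigma=1$, it is an IBS or weighted IBS design.

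Now let $\alpha<1/2$. Take $\kappa_m=M^{-1/2}$ and equal $a_m$ satisfying (D.2). As $M\to\infty$, we have $q\to\sqrt2Z_{1-\alpha}>0$ and $m_2=m_1/\sqrt M\to0$. The limit in (D.1), centered at $m_1$, tends to a normal law with variance 2. The limiting power therefore tends to $1/2$ under (1) and to $\Phi(c)$ under (2). If $c<Z_\beta$, a large fixed $M$ completes the proof of (b).

**Theorem 5(c).** The equivalence and the strict inequality follow from Theorem 2(b). Let $2/3\le\beta<\Phi(1)$ and $t=c_\beta^+$. Since $t>Z_\beta$, the maximum $H_-(t)=1-\beta$ is attained at a negative $\kappa$. In the notation of Appendix B, put $l=a-r$.

The interval $(l,a+r)$ has normal probability $1-\beta$, so $l\le Z_\beta$. If $l<0$, the interval contains $(l,-l)$, so $\Phi(|l|)\le1-\beta/2\le\beta$. Thus $|l|\le Z_\beta$ in both cases. By the Cauchy–Schwarz inequality,
$$t\sqrt{2+4a^2}=1-l^2+2al\le\sqrt{2+4a^2}\,\sqrt{(1+l^4)/2}.$$
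Hence $t\le\sqrt{(1+Z_\beta^4)/2}$. ∎
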